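\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm, algpseudocode}

\newtheorem{thm}{Theorem}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Vol}{\mathrm{Vol}}

\title{A Short Proof that Greedy Experimentation is Near Optimal\\ in Inverse Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Inverse Reinforcement Learning (IRL) with a learner who chooses, one at a time, the environments in which an agent is observed. Amin and Singh proved that a greedy learner is near optimal at ruling out reward functions: if some algorithm can guarantee progress $\OPT_n$ with $n$ experiments, then the greedy learner comes within $\epsilon$ of $\OPT_n$ with $n\ln(\OPT_n/\epsilon)$ experiments. We give a short proof of this theorem that needs no lemmas, no auxiliary complexity measure and no case analysis. An agent with constant reward may behave in any way at all, so the adversary who gives the least informative response to every environment is itself a legitimate agent. One union bound then compares a greedy round with an entire run of any competitor. The proof covers both policy and trajectory observations, any finite measure on rewards, and infinite families of environments.
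\end{abstract}

\section{Introduction}

Inverse reinforcement learning (IRL), as formulated by Ng and Russell \cite{ng}, asks a learner to recover an agent's reward function from the agent's optimal behavior. One environment usually leaves many rewards in contention. Amin and Singh \cite{as} therefore let the learner experiment with several environments, and measured its progress by the volume of the rewards it has ruled out.

Their main theorem (Theorem 5 of \cite{as}, proved in Appendix B there) concerns a learner who must choose from a given family of environments. It states that greedy selection matches the best adaptive algorithm, up to an additive $\epsilon$ and a logarithmic factor in the number of experiments. The original proof rests on three lemmas. One shows that the objective is monotone and submodular. Another bounds a \emph{general identification cost}, a max--min quantity over all ways of labeling environments with observations, and treats separately the labelings that some reward explains and those that none does. The last shows, by contradiction, that a small identification cost forces some environment to be informative.

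Our contribution is a proof that dispenses with all three lemmas and with the identification cost. The usual obstacle to an adversary argument is that the least informative responses, chosen separately for each environment, might not fit any single hypothesis. In IRL they always do, because a constant reward explains every behavior. The best-known degeneracy of IRL thus supplies the adversary, and what remains is a union bound.

\paragraph{Most Closely Related Work}

The proof in \cite{as} adapts the analysis of interactive submodular set cover by Guillory and Bilmes \cite{gb}, which builds on Hanneke's general identification cost \cite{hanneke}. We take from these works the idea of answering each query with its least informative response. That idea also underlies older analyses of greedy decision trees and query learning \cite{arkin,hegedus}. Our last step, in which a gap shrinks by a factor $1-1/n$ per round, is the classical one for greedy maximization \cite{nwf}. That a constant reward explains every behavior is noted in both \cite{ng} and \cite{as}, as an obstacle to identification. To our knowledge, its use as the adversary in this analysis is new.

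Worst-case guarantees for greedily shrinking a version space have also been studied in active learning, by Cuong, Lee and Ye \cite{cly} and by Tang \cite{tang} (see also \cite{yt}). Tang's argument is the most direct earlier one that we know. It first establishes a property called worst-case submodularity. It then constructs an adversarial hypothesis query by query, keeping each response consistent with both the greedy history and the competitor's history, and telescopes the marginal gains. Our responses are all fixed at once, and neither the property nor the construction is needed. Tang's model also gives each hypothesis one response per query, whereas an agent may have several optimal policies. Szyfelbein \cite{szy} has recently given a simple analysis for decision trees, but of a different greedy algorithm, which selects whole families of tests.

Later work on choosing environments in IRL \cite{ajs,buening,villin} studies other algorithms and objectives.

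\section{Setting and Preliminaries}\label{sec:prelim}

We use the model of \cite{as}. An environment $E$ is a Markov decision process without its reward. It has states $\{1,\dots,d\}$, a finite action set, transition probabilities, and a discount $\gamma\in(0,1)$. A reward is a vector in $\cR=[R_{\min},R_{\max}]^d$, and a policy maps states to actions. The learner chooses from a family $\cU$ of environments, which may be infinite.

Let $O(E,R)$ be the set of observations that an agent with reward $R$ can produce in $E$. In the {\bf policy observation setting}, these are the policies that are optimal for $R$ in $E$. In the {\bf trajectory observation setting}, they are the trajectories that such policies can generate. An \emph{experiment} is a pair $(E,o)$ of an environment and an observation. The rewards consistent with one experiment, and with a sequence $\cE$ of experiments, are
\[
K(E,o)=\{R\in\cR : o\in O(E,R)\},
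\qquad
K(\cE)=\bigcap_{(E,o)\in\cE}K(E,o),
\]
where $K(\emptyset)=\cR$.\footnote{A policy's value is linear in $R$, so the rewards for which it is optimal form a polytope. Each $K(E,o)$ is a union of some of these finitely many polytopes. Hence the sets $K(E,o)$ are Borel, there are finitely many of them for each $E$, and the minima in (\ref{eq:gain}) are attained.}

Fix a finite Borel measure $\Vol$ on $\cR$ and a number $V\geq\Vol(\cR)$. The learner's objective is
\[
f(\cE)=V-\Vol(K(\cE)),
\]
so that $0\leq f\leq V$. Appending $(E,o)$ to $\cE$ raises $f$ by $\Vol(K(\cE)\setminus K(E,o))$. The \emph{worst-case gain} of an environment is therefore
\begin{equation}\label{eq:gain}
G(E\mid\cE)=\min_{R\in K(\cE)}\ \min_{o\in O(E,R)}\Vol\big(K(\cE)\setminus K(E,o)\big).
\end{equation}

Let $\cA_n$ range over deterministic adaptive algorithms that conduct at most $n$ experiments. Write $\cC(\cA_n,R)$ for the set of runs of $\cA_n$ in which every experiment $(E,o)$ satisfies $o\in O(E,R)$. The benchmark is the most that such an algorithm can guarantee:
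\[
\OPT_n=\sup_{\cA_n}\ \inf_{R\in\cR}\ \inf_{\cF\in\cC(\cA_n,R)}f(\cF).
\]

\section{On Indifference}

Fix a constant reward $\vec c=(c,\dots,c)\in\cR$, and call an agent with this reward \emph{indifferent}. In any environment, every policy earns this agent $c/(1-\gamma)$ from every state, so every policy is optimal. In both observation settings, the indifferent agent can thus produce whatever another agent can:
\begin{equation}\label{eq:indiff}
O(E,R)\subseteq O(E,\vec c\,)\qquad\text{for all } E\in\cU \text{ and } R\in\cR.
\end{equation}
We may consequently pick a possible observation for each environment, with no coordination between the picks, and one agent accounts for all of them. The guarantee $\OPT_n$ has to hold against this agent too.

\section{Greedy Experimentation}

\subsection{The Algorithm and Its Performance}

Algorithm \ref{alg:greedy} is the greedy algorithm of \cite{as}. Ties are broken arbitrarily, and, as in \cite{as}, the maximum is assumed to be attained.

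\begin{algorithm}[h]
\caption{Greedy Environment Selection \cite{as}}\label{alg:greedy}
\begin{algorithmic}[1]
\State $\cE:=\emptyset$
\For{$i=1,\dots,B$}
\State Choose $E^i\in\cU$ maximizing $G(E^i\mid\cE)$.
\State Observe the agent's behavior $o^i$ in $E^i$, and append $(E^i,o^i)$ to $\cE$.
\EndFor
\State \Return $\cE$
\end{algorithmic}
\end{algorithm}

\begin{thm}[Amin and Singh \cite{as}]\label{thm:main}
Let $n\geq1$. In either observation setting, and for any true reward in $\cR$, every output $\cE_B$ of Algorithm \ref{alg:greedy} after $B$ rounds satisfies
\[
\OPT_n-f(\cE_B)\leq(1-1/n)^B\,\OPT_n\leq e^{-B/n}\,\OPT_n .
\]
In particular, for $\epsilon>0$ we have $f(\cE_B)\geq\OPT_n-\epsilon$ once $B\geq n\ln(\OPT_n/\epsilon)$, and hence once $B\geq n\ln(V/\epsilon)$.
\end{thm}

\begin{proof}
Fix a round. Let $\cE$ be the experiments that precede it, and let $g\geq0$ be the amount by which it raises $f$. The true reward lies in $K(\cE)$, so the chosen environment has worst-case gain at most $g$. By the greedy rule, so does every other environment. Thus each $E\in\cU$ has a possible observation $o_E$ with
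\[
\Vol\big(K(\cE)\setminus K(E,o_E)\big)\leq g .
\]

Run any algorithm $\cA_n$ from scratch, answer each environment $E$ it selects with $o_E$, and call the resulting experiments $\cF$. By (\ref{eq:indiff}), this is a run against the indifferent agent: $\cF\in\cC(\cA_n,\vec c\,)$. A reward in $K(\cE)$ either lies in $K(\cF)$ or is excluded by one of the at most $n$ experiments in $\cF$, so
\begin{equation}\label{eq:union}
\Vol(K(\cE))\leq\Vol(K(\cF))+ng,
\qquad\text{that is,}\qquad
f(\cF)\leq f(\cE)+ng .
\end{equation}
Since $\cA_n$ was arbitrary, $\OPT_n\leq f(\cE)+ng$. Rearranging,
\[
\OPT_n-\big(f(\cE)+g\big)\leq(1-1/n)\big(\OPT_n-f(\cE)\big).
\]
The gap $\OPT_n-f$ starts at no more than $\OPT_n$, and applying this inequality to each of the $B$ rounds gives the theorem.
\end{proof}

\subsection{Remarks on the Statement}

The budget in \cite{as} is written as $B=n\ln(\OPT_n/\epsilon)$. Since $B$ counts rounds, we read this as rounded up when it is not an integer. Rounding down cannot work in general: if $V=\Vol(\cR)$ and $0<n\ln(\OPT_n/\epsilon)<1$, then no experiment is run and $f=0<\OPT_n-\epsilon$.

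Theorem \ref{thm:main} is the theorem of \cite{as} in its own model, where constant rewards are allowed. One might prefer a model in which the agent is known not to be indifferent. The guarantee survives, at the price of one more step, which we give in the appendix.

\begin{thm}\label{thm:restricted}
Let $H\subseteq\cR$ be a Borel set with $\Vol(\cR\setminus H)=0$ that contains the true reward. Theorem \ref{thm:main} remains true if $R$ is restricted to $H$ in the definitions of both $G$ and $\OPT_n$.
\end{thm}

For example, under Lebesgue measure with $d\geq2$, one may take $H$ to be the set of non-constant rewards.

\section{Conclusions}

We have reduced the near optimality of greedy environment selection to one observation and one inequality. The observation is that an indifferent agent can give the least informative response to every environment. The inequality is the union bound (\ref{eq:union}), by which $n$ such responses remove from the current set of rewards at most $n$ times what the greedy round removes. The overall plan, an uninformative adversary followed by geometric decay, comes from earlier work. The simplification is that in IRL this adversary is already one of the agents, so greedy can be compared with its competitor directly.

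\appendix

\section{Proof of Theorem \ref{thm:restricted}}

This appendix is not needed for Theorem \ref{thm:main}.

\begin{proof}
Fix a round, and define $\cE$, $g$ and the observations $o_E$ as in the proof of Theorem \ref{thm:main}. They exist for the same reason, since the true reward lies in $K(\cE)\cap H$. It suffices to show again that $\OPT_n\leq f(\cE)+ng$.

If $\Vol(K(\cE))\leq ng$, then $f(\cE)+ng\geq V\geq\OPT_n$. Otherwise, run any $\cA_n$ against the observations $o_E$. The union bound (\ref{eq:union}) applies to every prefix $\cF$ of the run and gives
\[
\Vol(K(\cF))\geq\Vol(K(\cE))-ng>0 .
\]
So $K(\cF)$ meets $H$ at every stage, and the completed run belongs to $\cC(\cA_n,R)$ for some $R\in H$. By (\ref{eq:union}), its value is at most $f(\cE)+ng$. Since $\cA_n$ was arbitrary, $\OPT_n\leq f(\cE)+ng$.
\end{proof}

\end{document}
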